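# The Cost of States in Rested Markovian Bandits: Two Regret Constants and a Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** For rested bandits whose arms are unknown Markov chains, the asymptotic regret constant is given by a Kullback-Leibler (KL) projection of the transition matrix. We ask when this constant can be reached if each arm has $S$ states. We show that it can be out of reach, by an arbitrarily large factor, until the horizon $n$ is exponential in $S$. For every arm with one rewarding state, bounded hitting times and probability $O(1/S)$ of moving to each other state, we find the exact optimal constant when $\log n=o(S)$. It depends only on the law of the time between rewards, so observing the states is worthless to first order. The usual constant takes over when $S=o(\log n)$. One index policy attains both constants. Its remainder is linear in $S$ for arbitrary rewards, and this order cannot be reduced. We also determine the largest possible ratio of the two constants up to a universal factor.

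## I. Introduction

In a rested Markovian bandit, each arm is a Markov chain that moves only when it is played. Roy, Shakkottai and Srikant [1] study arms with two states, one of which pays a reward. They argue that indices should be built from estimated transition probabilities. They also sketch an algorithm for more states, without a regret bound, and observe that the extra parameters must come at a statistical cost [1, Remark 1 and Sec. III-C].

This paper determines that cost. As an example, think of a customer who moves among many browsing states and pays in only one of them. The transition matrix has about $S^2$ unknown entries. One might expect these to affect only a remainder term, or at worst a bounded factor in front of $\log n$. Our results show otherwise.

1. **Lower Bound on Regret:** Asymptotically, a suboptimal arm must be played $\log n/\mathcal K$ times, where $\mathcal K$ is a KL projection. We prove that an arm with diffuse transitions must be played $\log n/\mathcal J$ times as long as $\log n\ll S$. Here $\mathcal J\le\mathcal K$ is the corresponding quantity for a renewal process (Theorem 1).

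2. **Matching Upper Bound:** One policy attains $\log n/\mathcal J$ with a remainder free of $S$, and $\log n/\mathcal K$ with a remainder linear in $S$ (Theorem 2). The optimal constant therefore changes at $\log n\asymp S$.

3. **Size of the Gap:** The ratio $\mathcal K/\mathcal J$ is unbounded. For a fixed optimal mean it is $O(\log(1/\mathcal J))$ as $\mathcal J\to0$, and a birth-death chain attains this order (Theorem 3).

**Related Work:** The asymptotic theory is due to Lai and Robbins [2]. It was extended to one-parameter Markov families in [3], [4] and to controlled chains in [5]. Tekin and Liu [6] obtain logarithmic regret from a known eigenvalue gap, and they use regenerative cycles. For bounded i.i.d. rewards, the optimal constant is attained with a remainder that does not depend on the support size [7], [8]. Thus the effect studied here does not occur when rewards are known to be i.i.d.

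The closest recent result is by Sethi et al. [9], who attain the Markovian KL projection asymptotically in sequential testing. Their stopping threshold carries an additive term of at least $S(S-1)$, and their finite-sample lower bound never exceeds the asymptotic one. Hira et al. [10] obtain $O(\log n)$ regret free of $S$ from a known bound on the bias span. Wagenmaker and Foster [11] study, for general decision problems, the time needed to learn an asymptotically optimal allocation. The obstruction in this paper persists for a policy that is told this allocation.

Several of our tools are borrowed. The dual form of the KL projection is due to Honda and Takemura [7], and mixing over bets follows [12], [13]. Hiding a random partition in a large state space is used for offline reinforcement learning in [14]. Cheikhi and Russo [15] show that the benefit of the Markov property in value estimation comes from trajectories that cross, which is also the intuition here.

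## II. Problem Formulation & Preliminaries

There are $K$ independent arms on a common state space $\mathcal X$ of size $S\ge2$, with a known reward function $r:\mathcal X\to[0,1]$. Arm $i$ has an unknown irreducible transition matrix $P_i$ and starts in a fixed state $\star$. Playing an arm in state $x$ yields $r(x)$ and reveals its next state.

For an irreducible $P$ with stationary law $\pi$, let $\mu(P)=\pi r$. Write $\mu_i=\mu(P_i)$, let arm 1 be optimal, and put $\Delta_i=\mu_1-\mu_i$. Let $T_i(n)$ be the number of plays of arm $i$ up to time $n$.

Let $\tau=\min\{t\ge1:X_t=\star\}$, and define
$$H(P)=\max_x\mathbb E_x\tau,\qquad \rho(P)=\max_{x}\max_{x'\ne\star}P(x,x').$$
Let $\Gamma(P)$ be the least number $\Gamma\ge1$ such that, for every function $F$, the Poisson equation $u-Pu=F-\pi F$ has a solution with $\operatorname{span}u\le\Gamma\operatorname{span}F$. The usual solutions give $\Gamma\le2H$ and $\Gamma=O(t_{\rm mix})$. By optional stopping, the regret $R_n=n\mu_1-\mathbb E[\text{total reward}]$ satisfies
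$$\Big|R_n-\sum_i\Delta_i\,\mathbb E T_i(n)\Big|\le\sum_i\Gamma(P_i).$$
We therefore state all bounds for $\mathbb ET_i(n)$.

Let $D$ denote KL divergence. The *Markov constant* is
$$\mathcal K(P,\nu)=\inf_{Q:\ \mu(Q)\ge\nu}I(P\|Q),\qquad I(P\|Q)=\sum_x\pi(x)\,D\big(P(x,\cdot)\|Q(x,\cdot)\big),$$
where $Q$ ranges over irreducible matrices on $\mathcal X$.

The *single-reward model* has $r=\mathbb 1_{\{\star\}}$. For $S=2$ it is the model of [1]. The *gaps* $Y_1,Y_2,\dots$ count the unrewarded steps between successive visits to $\star$. They are i.i.d. copies of $Y=\tau-1$ under $\mathbb P_\star$, and $\mathbb EY=y_{\mu(P)}$, where $y_\nu=(1-\nu)/\nu$. The *renewal constant* is
$$\mathcal J(P,\nu)=\mu(P)\max_{0\le\lambda\le1}\varphi(\lambda),\qquad \varphi(\lambda)=\mathbb E\log(1-\lambda+\lambda Y/y_\nu).$$
We abbreviate $\mathcal K_i=\mathcal K(P_i,\mu_1)$ and $\mathcal J_i=\mathcal J(P_i,\mu_1)$.

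An *$(H,\Delta)$-instance* is a single-reward instance in which every arm has $H(P_i)\le H$ and the best mean exceeds all others by at least $\Delta$. Consider a sequence of policies in which the $n$th is used with horizon $n$ and $S_n$ states. We call it *uniformly good* if, for all $H,\Delta,\beta>0$, its expected number of suboptimal plays is $o(n^\beta)$ uniformly over $(H,\Delta)$-instances.

*Remark 1.* We use no result of [1], and our benchmark differs from its i.i.d. constant. Take an i.i.d. two-state arm of mean $\mu<\nu$, and alternatives with $p_{01}=\nu\sigma$ and $p_{10}=(1-\nu)\sigma$. At $\sigma=1$, the divergence $I$ equals $D(\mu\|\nu)$ and has derivative $(\nu-\mu)^2/(\nu(1-\nu))>0$. Hence $\mathcal K<D(\mu\|\nu)$. The constant stated in [1, Theorem 1(d)] is therefore unavailable to uniformly good policies.

## III. Regret Lower Bound & Matching Algorithm

### A. Regret Lower Bound

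**Theorem 1.** *Fix $H$, $\Delta$ and $\epsilon\in(0,1/4)$. There are positive constants $H',\Delta',c,C$, depending only on these three numbers, with the following property. Let $n$ and $S$ be arbitrary. Suppose a policy makes at most $n^\epsilon$ suboptimal plays in expectation on every $(H',\Delta')$-instance with $S$ states. Then, on every $(H,\Delta)$-instance with $S$ states and $\mu_1\le1-\Delta$, each arm $i\ne1$ satisfies*
$$\mathbb ET_i(n)\ge(1-3\epsilon)\max\left\{\frac{\log n}{\mathcal K_i+\epsilon},\ \min\Big\{\frac{\log n}{\mathcal J_i+\epsilon},\ \frac c{\rho(P_i)}\Big\}\right\}-C.$$

The first term is the classical bound, and the second is the new one. The policy may depend on $n$, $H'$, $\Delta'$, and even on the instance on which it is evaluated.

*Proof outline.* The full proof is in Appendix B. It has three main steps.

1) The cheapest way to raise the mean of a renewal process is to reweight its gaps. This requires knowing the *age*, meaning the time since the last reward, so it is not Markovian on $\mathcal X$.

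2) We colour the states at random and let the colour of a state stand for the age. Every colouring gives a Markov chain on $\mathcal X$ with mean above $\mu_1$.

3) The colouring can be exposed only by revisiting a state. In $c/\rho$ steps, revisits make up a small fraction of the path, so the mixture of these chains is almost as hard to reject as the renewal alternative.

### B. Renewal-Markov UCB Algorithm

For an irreducible $Q$, let $g_Q$ be the solution of $Qg=g+r-\mu(Q)$ with $\min g=0$. Given the path $X_0,\dots,X_s$ of an arm, define
$$W^{\rm M}_s(Q)=\prod_{x\in\mathcal X}\int_0^1\prod_{t<s:\,X_t=x}\Big(1-\lambda+\lambda\frac{g_Q(X_{t+1})}{Qg_Q(x)}\Big)d\lambda,$$
with $0/0=1$ and $a/0=\infty$ for $a>0$. Each state contributes a single scalar bet, however many successors it has. In the single-reward model, also define
$$W^{\rm R}_s(Q)=\int_0^1\prod_j\Big(1-\lambda+\lambda\frac{Y_j}{y_{\mu(Q)}}\Big)d\lambda,$$
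where $j$ runs over the gaps completed by step $s$. For other rewards, put $W^{\rm R}_s=1$. Let $f(t)=1+t\log^2t$.

> **Algorithm 1 (RM-UCB).** At time $t$:
> 1. For each arm $i$, use its path with $s=T_i(t-1)$ to compute
> $$U_i(t)=\sup\{\mu(Q):\ W^{\rm M}_s(Q)\le f(t),\ W^{\rm R}_s(Q)\le f(t)\},$$
> where $\sup\emptyset=0$.
> 2. Play an arm with the largest index.

**Theorem 2.** *There is a universal constant $C$ such that, for each suboptimal arm $i$ and $0<\epsilon<\min\{\Delta_i,1/2\}$, Algorithm 1 satisfies the following bounds whenever the denominator is positive.*

*(a) Arbitrary rewards:*
$$\mathbb ET_i(n)\le\frac{\log f(n)}{\mathcal K(P_i,\mu_1-\epsilon)-\epsilon}+\frac{C\,S\,\Gamma(P_i)^2}{\epsilon^3}.$$

*(b) Single-reward model:*
$$\mathbb ET_i(n)\le\frac{\log f(n)}{\mathcal J(P_i,\mu_1-\epsilon)-\epsilon}+\frac{C\,H(P_i)^2}{\epsilon^3}.$$

*Proof outline.* The full proof is in Appendix C. Both statistics are martingales at the true matrix, which controls the optimal arm. An alternative $Q$ enters $W^{\rm M}$ only through $\mu(Q)$ and the vector $g_Q$. This vector can be truncated and rounded at small cost, so only $e^{O(S)}$ additive functionals need to concentrate.

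### C. The Threshold

**Corollary 1.** *Algorithm 1 is uniformly good for every sequence $S_n$. Fix $H$ and $\Delta$. For each $n$, take an $(H,\Delta)$-instance with $S_n$ states and $\mu_1\le1-\Delta$, and let $i\neq1$.*

*(a) If $\rho(P_i)\log n\to0$, then Algorithm 1 has $\mathbb ET_i(n)\sim\log n/\mathcal J_i$.*

*(b) If $S_n=o(\log n)$, then Algorithm 1 has $\mathbb ET_i(n)\sim\log n/\mathcal K_i$.*

*In both cases, every uniformly good sequence of policies needs at least $1-o(1)$ times as many plays.*

*Proof.* Uniform goodness follows from Theorem 2(b) and Proposition 4(a) in Appendix A. By Proposition 4(a),(b), both constants are bounded away from $0$ and $\infty$, and they are continuous in $\nu$ uniformly along the sequence. Now let $n\to\infty$ and then $\epsilon\to0$ in Theorems 1 and 2. ∎

When $\rho(P_i)=O(1/S_n)$, case (a) applies whenever $\log n=o(S_n)$. The two regimes thus meet at $\log n\asymp S$, with no logarithmic gap between them.

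## IV. Comparison of the Two Constants

**Theorem 3.** *In the single-reward model:*

*(a) For every irreducible $P$ and $\mu(P)<\nu<1$, the constants $\mathcal J=\mathcal J(P,\nu)$ and $\mathcal K=\mathcal K(P,\nu)$ satisfy*
$$\mathcal J\le\mathcal K\le\mathcal J\left[75+36\log\Big(1+\frac{1+1/\mathcal J}{y_\nu}\Big)\right].$$

*(b) For each $L\ge2$ there is a reversible chain on $L+1$ states for which, at $\nu=1/2$,*
$$\frac{\mathcal K}{\mathcal J}\ge\max\Big\{\frac L7,\ \frac1{29}\log\frac1{\mathcal J}\Big\}.$$

*Proof.* Part (a) is proved in Appendix D. For (b), take states $0,\dots,L$ with $\star=0$. Put $q=e^{-3L}$ and
$$P(0,0)=P(0,1)=\tfrac12,\quad P(j,j\pm1)=\tfrac12\ \ (0<j<L),\quad P(L,L-1)=q=1-P(L,L).$$
Then $\pi(j)=2\phi$ for $j<L$ and $\pi(L)=\phi/q$, where $1/\phi=2L+e^{3L}\le e^{4L}$.

*Lower bound on $\mathcal K$.* Let $\mu(Q)\ge1/2$, and write $u_j=Q(j,j+1)$ and $v=1-Q(L,L)$. Walking straight to $L$ and waiting there gives
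$$1\ge\mathbb E^QY\ge v^{-1}\prod_{j<L}u_j.$$
We have $2D(\frac12\|u)\ge\log\frac1{4u}$. With $\beta=v/q$, we also have $D(q\|v)/q\ge\beta-1-\log\beta\ge\log\beta-1$. Data processing in each row now gives
$$I(P\|Q)\ge\phi\Big(\sum_{j<L}\log\frac1{4u_j}+\log\frac vq-1\Big)\ge\phi\,(3L-L\log4-1)\ge\phi L.$$

*Upper bound on $\mathcal J$.* Since $y_\nu=1$, we have $\mathcal J\le2\phi\,\mathbb E\log(1+Y)=\phi\,\mathbb E_1\log(1+\tau)$. Write $\tau=\tau'+\tau''$, where $\tau''$ is the time spent at $L$.

The variable $\tau'$ is stochastically dominated by the time a simple random walk on $\mathbb Z$ takes to go from 1 to 0. Hence $\mathbb P(\tau'\ge k)\le k^{-1/2}$, and $\mathbb E\log(1+\tau')\le\sum_kk^{-3/2}<3$.

The walk reaches $L$ before 0 with probability $1/L$. Given that it does, $\tau''$ has mean $L/q$. By Jensen's inequality, $\mathbb E\log(1+\tau'')\le L^{-1}\log(1+Le^{3L})\le4$.

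Therefore $\mathcal J\le7\phi$ and $\mathcal K/\mathcal J\ge L/7$. Finally,
$$\log(1/\mathcal J)=\log(1/\mathcal K)+\log(\mathcal K/\mathcal J)\le4L+\mathcal K/\mathcal J\le29\,\mathcal K/\mathcal J.\qquad∎$$

To make a chain diffuse, replace each state other than $\star$ by $M$ copies, and choose a fresh uniform copy at every step. The resulting *split chain* $P^{(M)}$ has $\rho\le1/M$. It has the same reward process as $P$, and the same $H$, $\mathcal J$ and $\mathcal K$ (Proposition 4(c)).

**Corollary 2.** *For every $A$, there are $H,\Delta,\theta>0$ and two-armed $(H,\Delta)$-instances with arbitrarily many states, all with the same reward processes and the same $\mathcal K_2$, with the following property. If $\log n\le\theta S_n$, every uniformly good sequence of policies satisfies*
$$\liminf_{n\to\infty}\frac{R_n}{\log n}\ge A\,\frac{\Delta_2}{\mathcal K_2}.$$

*Proof.* Let arm 2 be a split of the chain in Theorem 3(b) with $L\ge14A$, so that $\rho(P_2)\le(L+1)/S$. Let arm 1 be i.i.d. on the same states, with mean $1/2$. Choose $\epsilon$ with $(1-3\epsilon)/(\mathcal J_2+\epsilon)\ge1/(2\mathcal J_2)$, and apply Theorem 1 with $\theta=c\mathcal J_2/(L+1)$. ∎

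Take $\log n\approx\theta S$ in Corollary 2. It follows that any regret bound whose leading term is within a fixed factor of the asymptotic optimum needs a remainder of order $S$. Theorem 2(a) attains that order.

*Remark 2.* The constants differ even for i.i.d. arms. Split a two-state chain whose entries are all positive, and let $\nu>\mu(P)$. The infimum defining $\mathcal K$ is attained by a two-state chain $Q$, so the likelihood ratio of the gap laws is geometric in $k\ge1$. Equality in the proof of $\mathcal J\le\mathcal K$ would instead make it proportional to $1/(1-\lambda+\lambda k/y_\nu)$ with $\lambda>0$. Hence $\mathcal J<\mathcal K$.

## V. Discussions & Conclusions

These results limit every multi-state extension of the approach in [1]. For diffuse single-reward arms, transition estimates give no first-order advantage over the times between rewards until the horizon is exponential in $S$. Beyond that point the advantage can be arbitrarily large, with the worst-case order given by Theorem 3. The cost of realizing it is linear in $S$, although the model has about $S^2$ parameters.

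Three questions remain open. We do not identify the optimal constant inside the window $\log n\asymp S$. Below the window, we identify it only for one rewarding state. We also make no claim about the cost of computing the index.

## Appendix A: Auxiliary Results

*Thinning* a row $q$ by $p\in(0,1]$ means replacing it by $pq+(1-p)\delta_\star$. This increases $D(\cdot\|q)$ by at most $\log(1/p)$.

**Proposition 1** (cf. [7]). *Let $p$ be a distribution on $\mathcal X$, and let $z\ge0$ vanish at some state $x_0$. There is a distribution $q$ with $qz\le1$ and*
$$D(p\|q)\le\max_{0\le\lambda\le1}\sum_xp(x)\log(1-\lambda+\lambda z(x)).$$

*Proof.* At a maximizer $\lambda$, put $q=p/(1-\lambda+\lambda z)$ on the support of $p$, and let $|q|$ be its mass. Then $(1-\lambda)|q|+\lambda\,qz=1$, and the derivative of the objective is $qz-|q|$. In each of the cases $\lambda=0$, $0<\lambda<1$ and $\lambda=1$, optimality gives $|q|\le1$ and $qz\le1$. Place the missing mass at $x_0$. ∎

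**Proposition 2.** *Let $Q$ be irreducible.*

*(a) If $Qv\le v+r-\nu$ for some function $v$, then $\mu(Q)\ge\nu$.*

*(b) In the single-reward model, suppose $g(\star)=0$, $Qg(\star)\le y$, and $Qg\le g-1$ away from $\star$. Then $\mu(Q)\ge1/(1+y)$.*

*Proof.* Integrate the inequalities against the stationary law of $Q$. ∎

**Proposition 3** (cf. [16]). *Consider a finite chain with one recurrent class and Poisson constant at most $\Gamma$. Let $F(x,x')$ have span at most $b$ and stationary mean $\bar F$. For $s\ge2\Gamma b/\eta$,*
$$\mathbb P\Big(\sum_{t<s}F(X_t,X_{t+1})\le s(\bar F-\eta)\Big)\le\exp\Big(-\frac{s\eta^2}{8\Gamma^2b^2}\Big).$$

*Proof.* Let $u$ solve the Poisson equation for $x\mapsto\mathbb E_xF(x,X_1)$. The terms $F(X_t,X_{t+1})+u(X_{t+1})-u(X_t)-\bar F$ are martingale differences with conditional range at most $2\Gamma b$. On the stated event, their sum is at most $-s\eta/2$. Apply the Azuma-Hoeffding inequality. ∎

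**Proposition 4.** *In the single-reward model, let $\mu=\mu(P)\le\nu'\le\nu<1$.*

*(a) $(\nu-\mu)^2/(8H(P)^2)\le\mathcal J(P,\nu)\le\mathcal K(P,\nu)$.*

*(b) Passing from $\nu'$ to $\nu$ increases each of $\mathcal J$ and $\mathcal K$ by at most $\mu\log(y_{\nu'}/y_\nu)$. Both vanish at $\mu$.*

*(c) Splitting preserves $H$, $\mathcal J$ and $\mathcal K$.*

*Proof.* (a) Since $\tau^2\le2\sum_{t<\tau}(\tau-t)$, we have $\mathbb E\tau^2\le2H^2$. Take $\lambda=\theta(1-\nu)$ with $\theta\le1/2$. Then
$$\mu\varphi(\lambda)=\mu\,\mathbb E_\star\log(1+\theta(\nu\tau-1))\ge\theta(\nu-\mu)-2\theta^2H^2,$$
using $\log(1+u)\ge u-u^2$ for $u\ge-1/2$. Choose $\theta=(\nu-\mu)/(4H^2)$.

Next, $I(P\|Q)/\mu$ is the divergence between the laws of one excursion from $\star$ under $P$ and $Q$. If $\mu(Q)\ge\nu$, then $\mathbb E^Q(1-\lambda+\lambda Y/y_\nu)\le1$. The variational formula for KL divergence gives $\varphi(\lambda)\le I(P\|Q)/\mu$.

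(b) For $\mathcal J$ this follows from the definition. For $\mathcal K$, thin row $\star$ of an alternative by $y_\nu/y_{\nu'}$, which multiplies its mean gap by that factor.

(c) Only $\mathcal K$ needs an argument. Splitting an alternative shows $\mathcal K(P^{(M)},\nu)\le\mathcal K(P,\nu)$.

Conversely, let $Q$ be an alternative to $P^{(M)}$ with finite divergence. Put $g(x)=\mathbb E^Q_x\tau$ away from $\star$, and $g(\star)=0$. For original states $b,b'$, let $\bar g(b)$ be the geometric mean of $g$ over the copies of $b$. Let $\bar Q(b,b')$ be the number of copies of $b'$ times the geometric mean of $Q$ over all pairs of copies of $b$ and $b'$.

By the AM-GM inequality, the rows of $\bar Q$ sum to at most 1. Send the missing mass to $\star$. Then $I(P\|\bar Q)\le I(P^{(M)}\|Q)$.

Now start from $g=1+Qg$ away from $\star$ and $Qg(\star)\le y_\nu$. Apply AM-GM over the copies of the successor state, and superadditivity of the geometric mean over the copies of the current state. This gives $\bar g\ge1+\bar Q\bar g$ away from $\star$, and $\bar Q\bar g(\star)\le y_\nu$. By Proposition 2(b), $\mu(\bar Q)\ge\nu$. ∎

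## Appendix B: Proof of Theorem 1

Write $P=P_i$, $\mu=\mu_i$, $\nu=\mu_1$, $y=y_\nu$, $\rho=\rho(P)$ and $\mathcal J=\mathcal J_i$. Note that $\nu$, $1-\nu$ and $y$ are all at least $\Delta$. Set
$$\eta=\epsilon/8,\qquad H'=\max\{H,2/\eta\},\qquad\Delta'=\eta\Delta^2/2.$$
In this appendix, a *constant* depends only on $H,\Delta,\epsilon$.

Call an irreducible $Q$ *admissible* if $Q(x,\star)\ge\eta/2$ for all $x$ and its mean gap is at most $(1-\eta/2)y$. Such a $Q$ has $H(Q)\le H'$ and $\mu(Q)\ge\nu+\Delta'$. Replacing $P_i$ by it therefore gives an instance with $\mathbb E[n-T_i(n)]\le n^\epsilon$.

**1) Reweighting the gaps.** Let $\lambda$ maximize $\varphi$ on $[0,1-\eta]$. It is positive, since $\mathbb EY>y$. Put $w_0(k)=1/(1-\lambda+\lambda k/y)\le1/\eta$. Then
$$(1-\lambda)\mathbb Ew_0(Y)+\lambda\,\mathbb E[Yw_0(Y)]/y=1,\qquad\varphi'(\lambda)=\mathbb E[Yw_0(Y)]/y-\mathbb Ew_0(Y)\ge0,$$
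and $\varphi'(\lambda)=0$ unless $\lambda=1-\eta$. Hence $\mathbb Ew_0(Y)\le1$ and $\mathbb E[Yw_0(Y)]\le y/(1-\eta)$.

For an integer $\ell\ge1$, let $w(k)=(1-2\eta)w_0(k\wedge\ell)$. The truncation adds at most $\mathbb E[Y\mathbb 1\{Y>\ell\}]/\eta\le2H^2/(\eta\ell)$ to either expectation. For a large enough constant $\ell$, we therefore have
$$\mathbb Ew(Y)\le1,\qquad\mathbb E[Yw(Y)]\le y,\qquad\mu\,\mathbb E\log w(Y)\ge-\mathcal J-3\eta.\tag{1}$$
Also, $1/B\le w\le B$ for a constant $B$.

**2) A chain that knows its age.** For $x\ne\star$ and $a\ge1$, define
$$\psi(x,a)=\mathbb E_x\,w(a+\tau-1),\qquad g(x,a)=\frac{\mathbb E_x[\tau\,w(a+\tau-1)]}{\psi(x,a)}.$$
Neither depends on $a$ once $a\ge\ell$. Moreover, $1\le g\le G:=HB^2$.

Give $\star$ age 0, put $\psi(\star,0)=1$, and write $a^+=\min\{a+1,\ell\}$. Define
$$\tilde Q_a(x,x')=P(x,x')\frac{\psi(x',a^+)}{\psi(x,a)}\quad(x'\ne\star),\qquad\tilde Q_a(x,\star)=P(x,\star)\frac{w(a)}{\psi(x,a)}.$$
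Then $B^{-2}P\le\tilde Q_a\le B^2P$. By the Markov property and (1), each row sums to at most 1, and
$$\sum_{x'\ne\star}\tilde Q_a(x,x')g(x',a^+)=\begin{cases}g(x,a)-1,&x\ne\star,\\ \mathbb E[Yw(Y)]\le y,&x=\star.\end{cases}\tag{2}$$

**3) Storing the age in a colouring.** Give the states $x\ne\star$ independent uniform colours $\chi(x)\in\{1,\dots,\ell\}$, and put $\chi(\star)=0$. Let $\zeta=\eta\Delta/2$ and $\kappa=\zeta/(2G)$.

Call a state $x$ of colour $a$ *balanced* if, for both $F\equiv1$ and $F=g(\cdot,a^+)$,
$$\sum_{x'\ne\star}\tilde Q_a(x,x')F(x')\big(\ell\,\mathbb 1\{\chi(x')=a^+\}-1\big)\le\zeta/2.\tag{3}$$
For $a=\chi(x)$ and $x'\ne\star$, set
$$Q^\chi(x,x')=(1-\eta)\,\tilde Q_a(x,x')\big(\kappa+\ell\,\mathbb 1\{x\text{ balanced},\ \chi(x')=a^+\}\big),$$
and send the remaining mass to $\star$. Whether or not $x$ is balanced, this mass satisfies
$$Q^\chi(x,\star)\ge(1-\eta)\tilde Q_a(x,\star)+\eta/2.\tag{4}$$
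So $Q^\chi$ is stochastic. Its support contains that of $P$, so it is irreducible.

Let $g^\chi(x)=g(x,\chi(x))$ and $g^\chi(\star)=0$. By (2) and (3),
$$Q^\chi g^\chi\le g^\chi-(1-\zeta)\ \text{ away from }\star,\qquad Q^\chi g^\chi(\star)\le(1-\eta)y+\zeta.$$
Apply Proposition 2(b) to $g^\chi/(1-\zeta)$. The mean gap of $Q^\chi$ is at most
$$\frac{(1-\eta)y+\zeta}{1-\zeta}\le(1-\eta/2)y,$$
where we used $\zeta(1+y)\le\eta y/2$. Thus $Q^\chi$ is admissible for every colouring.

**4) The likelihood of the mixture.** Let $s\le c/\rho$, where $c$ is a small constant. Fix a path $X_0=\star,X_1,\dots,X_u$ with $u\le s$ and positive probability under $P$. Let $L_u$ be its likelihood ratio for $Q^\chi$ against $P$, averaged over $\chi$.

Let $a_t$ be the age at time $t$, capped at $\ell$. Call $t$ a *repeat* if $X_t\ne\star$ and $X_t$ has appeared earlier. Suppose the path has $V_u$ repeats and visits $k$ distinct states other than $\star$. Let $E$ be the event that the colour of each of these states equals its age at its first visit. Then $\mathbb P_\chi(E)=\ell^{-k}$.

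Condition on $E$, and consider (3) for a visited state $x$. The visited states $x'$ contribute at most $s\ell GB^2\rho$, which is at most $\zeta/4$ for small $c$. The other terms are independent and centred, and their squared ranges sum to at most $\ell^2G^2B^2\rho$. By Hoeffding's inequality, $x$ is unbalanced with conditional probability at most
$$2\exp\Big(-\frac{\zeta^2}{8\ell^2G^2B^2\rho}\Big)\le\frac{16\ell^2G^2B^2}{\zeta^2}\,\rho.$$
For small $c$, all of $X_0,\dots,X_{u-1}$ are therefore balanced with conditional probability at least $1/2$.

Fix such a colouring, and put $\omega_t=\tilde Q_{a_t}(X_t,X_{t+1})/P(X_t,X_{t+1})$. There are two kinds of steps.

- If neither $t$ nor $t+1$ is a repeat, both colours equal the true ages. The step has likelihood ratio at least $(1-\eta)\ell\omega_t$ if $X_{t+1}\ne\star$. By (4), it has ratio at least $(1-\eta)\omega_t$ if $X_{t+1}=\star$.
- Each of the at most $2V_u$ other steps has ratio at least $(1-\eta)\kappa B^{-2}\ge(1-\eta)\ell\omega_t\kappa_1$, where $\kappa_1=\kappa/(\ell B^4)$.

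We collect at least $k$ factors of $\ell$, which cancel $\mathbb P_\chi(E)$. The product of the $\omega_t$ telescopes to $w(Y_j)$ over each completed excursion, and to at least $1/B$ over an unfinished one. Hence
$$L_u\ge\frac{(1-\eta)^s\,\kappa_1^{2V_u}}{2B}\prod_{j\text{ completed by }u}w(Y_j).\tag{5}$$

**5) Typical paths.** Now draw the path from $P$. Time $t$ is a repeat with probability at most $(t-1)\rho$, so $\mathbb EV_s\le\rho s^2/2\le cs/2$. For small $c$, Markov's inequality gives $2V_s\log(1/\kappa_1)\le\eta s$ with probability at least $1-\epsilon/4$.

The variables $\log w(Y_j)+(\mathcal J+3\eta)(Y_j+1)$ are i.i.d. Their mean is nonnegative by (1), and their variance is bounded by a constant. By Kolmogorov's inequality, their first $s$ partial sums all exceed $-\eta s$ with probability $1-O(1/s)$. The excursions completed by any time $u\le s$ have total length at most $s$. On this event, the product in (5) is thus at least $e^{-s(\mathcal J+4\eta)}$ for all $u\le s$.

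Combining these estimates, for $s$ above a constant $s_0$,
$$\mathbb P\Big(\min_{u\le s}L_u\ge e^{-s(\mathcal J+\epsilon)}\Big)\ge1-\epsilon/2.\tag{6}$$

**6) Change of measure.** Take
$$s=\Big\lfloor\min\Big\{\frac{(1-2\epsilon)\log n}{\mathcal J+\epsilon},\ \frac c\rho\Big\}\Big\rfloor.$$
If $s<s_0$, the second lower bound is absorbed by $C$, so assume $s\ge s_0$.

Let $\mathbb P'$ be the law of the bandit history when $P_i$ is replaced by $Q^\chi$, with $\chi$ random. Its likelihood ratio against the original law is $L_{T_i(n)}$. Admissibility and Markov's inequality give $\mathbb P'(T_i(n)\le s)\le n^\epsilon/(n-s)$. By (6),
$$\mathbb P(T_i(n)\le s)\le\frac\epsilon2+n^{1-2\epsilon}\frac{n^\epsilon}{n-s}\le\epsilon.$$
The last step holds for large $s_0$, because $s_0\le s\le\epsilon^{-1}\log n$. Thus $\mathbb ET_i(n)\ge(1-\epsilon)(s+1)$, which proves the bound involving $\mathcal J_i$.

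**7) The classical term.** Choose $Q$ with $\mu(Q)\ge\nu$ and $I(P\|Q)\le\mathcal K_i+\eta$. Thin every row by $1-\eta$. The result $Q'$ is admissible, and $I(P\|Q')\le\mathcal K_i+\epsilon$.

The divergence between the two laws of the bandit history is the expected sum of the row divergences over the plays of arm $i$. Extend this sum to the next visit to $\star$. Wald's identity then bounds it by $I(P\|Q')(\mathbb ET_i(n)+H)$.

If $\mathbb ET_i(n)>n^\epsilon$, the claim holds for large $C$. Otherwise, apply the Bretagnolle-Huber inequality [17, Thm. 14.2],
$$\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12e^{-D(\mathbb P\|\mathbb P')},$$
to $E=\{T_i(n)>n/2\}$, with $\mathbb P'$ now the law under $Q'$. It gives
$$(\mathcal K_i+\epsilon)(\mathbb ET_i(n)+H)\ge(1-\epsilon)\log n-\log8.\qquad∎$$

## Appendix C: Proof of Theorem 2

Let $m=\lceil8/\epsilon\rceil\ge16$, $\eta=1/m$, $\nu=\mu_1-\eta$ and $P=P_i$.

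For arm 1, $W^{\rm M}_s(P_1)$ is a nonnegative martingale in $s$ that starts at 1. The same holds for $W^{\rm R}(P_1)$ when indexed by the number of completed gaps. Ville's inequality gives $\mathbb P(U_1(t)<\mu_1)\le2/f(t)$, and these probabilities sum to at most 6. Therefore
$$\mathbb ET_i(n)\le6+\sum_{s\ge0}\mathbb P(E_s),\tag{7}$$
where $E_s$ is the event that some $Q$ with $\mu(Q)\ge\nu$ has both statistics at most $f(n)$ after $s$ plays of arm $i$.

For $\lambda_0\in[0,1]$, every $\lambda$ in the interval $(1-3\eta)\lambda_0+[\eta,2\eta]\subset[0,1]$ satisfies
$$1-\lambda+\lambda z\ge\eta+(1-3\eta)(1-\lambda_0+\lambda_0z)\qquad(z\ge0).\tag{8}$$
If $z\le m^2$, the logarithm of the right side lies in $[-\log m,\,2\log m]$.

**(a)** For $Q$ with $\mu(Q)\ge\nu$, let $v$ be $\min\{g_Q,m\}$ rounded down to a multiple of $\eta$. At most $(m^2+1)^S$ functions $v$ arise, and each vanishes at some state $x_0$.

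Call $x$ *low* if $v(x)<m$. For a low state,
$$G_v(x):=v(x)+r(x)-\nu+2\eta\ge Qg_Q(x)+\eta\ge\eta.$$
Put $z_x=v/G_v(x)$, so that $z_x\le m^2$ and $z_x\le g_Q/Qg_Q(x)$. Let $\lambda_x$ and $q_x$ be the maximizer and the distribution given by Proposition 1 for $P(x,\cdot)$ and $z_x$.

For the other states, put $z_x=0$, $\lambda_x=0$ and $q_x=(1-\eta)P(x,\cdot)+\eta\delta_{x_0}$. Then $q_xv\le m-1\le v(x)+r(x)-\nu$. All these objects depend on $Q$ only through $v$.

The matrix $Q'$ with rows $q_x$ is irreducible, since its support contains that of $P$. It satisfies $Q'v\le v+r-(\nu-2\eta)$. By Proposition 2(a),
$$I(P\|Q')\ge\mathcal K':=\mathcal K(P,\mu_1-\epsilon).$$
Hence the function
$$F_v(x,x')=\log\big(\eta+(1-3\eta)(1-\lambda_x+\lambda_xz_x(x'))\big)$$
has stationary mean at least $\mathcal K'+\log(1-\eta)+\log(1-3\eta)\ge\mathcal K'-5\eta$. Its span is at most $3\log m$. Restricting each integral to the interval in (8) gives
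$$\log W^{\rm M}_s(Q)\ge-S\log m+\sum_{t<s}F_v(X_t,X_{t+1}).$$

Let $\Gamma=\Gamma(P)$, and suppose that
$$s>\frac{\log f(n)}{\mathcal K'-\epsilon}+(S+6\Gamma)\,m\log m.$$
Since $7\eta\le\epsilon$, the event $E_s$ forces the empirical average of some $F_v$ to fall at least $\eta$ below its mean. Proposition 3 and a union bound give
$$\mathbb P(E_s)\le\min\Big\{1,\ (m^2+1)^S\exp\Big(-\frac{s}{72\Gamma^2m^2\log^2m}\Big)\Big\}.$$
These bounds sum to $O(S\Gamma^2m^2\log^3m)=O(S\Gamma^2\epsilon^{-3})$. Now apply (7).

**(b)** Let $\lambda_0$ attain $\mathcal J(P,\nu)$, and note that $y_\nu\ge\eta$. Augment the state with its age $a$, capped at $m$. The augmented chain reaches $(\star,0)$ in expected time at most $H(P)$ from every state, so its Poisson constant is at most $2H(P)$.

On a transition from age $a$ to $\star$, let
$$F=\log\big(\eta+(1-3\eta)(1-\lambda_0+\lambda_0a/y_\nu)\big),$$
and let $F=0$ on all other transitions. Capping the age lowers the stationary mean by at most $\mu(P)\,\mathbb E\log^+(Y/m)\le\eta$. The mean of $F$ is therefore at least $\mathcal J(P,\nu)-5\eta$, and its span is at most $3\log m$.

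If $\mu(Q)\ge\nu$, then $y_{\mu(Q)}\le y_\nu$. By (8), $\log W^{\rm R}_s(Q)$ is at least $-\log m$ plus the sum of $F$ along the path. The last paragraph of part (a) now applies with this single function and with $S$ replaced by 1. ∎

## Appendix D: Proof of Theorem 3(a)

The inequality $\mathcal J\le\mathcal K$ is in Proposition 4(a). For the other inequality we construct a Markov alternative. Write $\mu=\mu(P)$, $y=y_\nu$, $\Lambda=1+1/\mathcal J$ and $B=\log(1+\Lambda/y)$.

**1) Choice of scale.** If $\varphi(1/2)\ge0$, let $\lambda=1/2$. Otherwise, let $\lambda$ be the zero of $\varphi$ in $(0,1/2)$, which exists because $\varphi'(0)>0$. Put
$$a=\frac{y(1-\lambda)}\lambda\ge y,\qquad\xi=\log\frac{a+Y}{a+y}=\log(1-\lambda+\lambda Y/y).$$
Then
$$0\le\mathbb E\xi\le\mathcal J/\mu,\qquad\mathbb E\log\cosh(\xi/2)=\varphi(\lambda/2)-\tfrac12\mathbb E\xi\le\mathcal J/\mu.\tag{9}$$

**2) The alternative.** Define $\theta(u)=\log(a+\min\{\max\{u,0\},\Lambda\})$. Let $\gamma(x)=\mathbb E_x\theta(\tau)$ for $x\ne\star$, and $\gamma(\star)=\log a$. Then $P\gamma(x)=\mathbb E_x\theta(\tau-1)$ for every $x$. Put
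$$g=e^\gamma-a,\qquad G=e^{P\gamma}-a,\qquad\sigma^2(x)=\operatorname{Var}_x\gamma(X_1).$$
We claim that each state $x$ has a row $q_x$ with
$$q_xg\le G(x),\qquad D(P(x,\cdot)\|q_x)\le\sigma^2(x)/8.$$

If $G(x)=0$, keep $P(x,\cdot)=\delta_\star$. Otherwise apply Proposition 1 with $z=g/G(x)$. Its objective has the form $\mathbb E_x\log(1-\beta+\beta e^d)$, where $\beta\ge0$ and $d=\gamma(X_1)-P\gamma(x)$ is centred. This expression is concave in $\beta$ and vanishes at 0 and 1, so it is nonpositive for $\beta\ge1$. For $\beta\in[0,1]$, Hoeffding's lemma gives $\log(1-\beta+\beta e^d)\le\beta d+d^2/8$. The claim follows.

Form $Q$ by thinning $q_x$ by $1-1/\Lambda$ for $x\ne\star$, and thinning $q_\star$ by $e^{-2\mathbb E\xi}$. We check the conditions of Proposition 2(b).

For $x\neq\star$, use $\tau\wedge\Lambda\ge1+(1-1/\Lambda)((\tau-1)\wedge\Lambda)$ and superadditivity of the geometric mean. They give
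$$g(x)\ge1+(1-1/\Lambda)G(x)\ge1+Qg(x).$$

At $\star$, we have $G(\star)\le(a+y)e^{\mathbb E\xi}-a\le ye^{2\mathbb E\xi}$, because either $\mathbb E\xi=0$ or $a=y$. So $Qg(\star)\le y$.

Hence $\mu(Q)\ge\nu$. The two thinnings cost at most $\log(1+\mathcal J)+2\mu\,\mathbb E\xi\le3\mathcal J$, so
$$\mathcal K\le3\mathcal J+\frac18\sum_x\pi(x)\sigma^2(x).\tag{10}$$

**3) The variance.** Run one excursion from $\star$, and let $\mathbb E_t$ denote conditioning on its first $t$ steps. For $t\ge1$, put
$$Z_t=\theta(Y+1-t)-\theta(y+1-t),\qquad d_t=\mathbb E_tZ_t-\mathbb E_{t-1}Z_t.$$
Then $d_t=\gamma(X_t)-P\gamma(X_{t-1})$ for $t\le Y+1$, and $d_t=0$ afterwards. The cycle formula for $\pi$ gives
$$\sum_x\pi(x)\sigma^2(x)=\mu V,\qquad V=\mathbb E\sum_td_t^2<\infty.$$

The derivative $\theta'$ vanishes on $(-\infty,0)$, and it is nonnegative and nonincreasing on $(0,\infty)$. So $Z_t$ has constant sign, $|Z_t|$ is unimodal in $t$, and $Z_t=0$ for large $t$. Also,
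$$|Z_t|\le\zeta:=\log\big(1+(|Y-y|\wedge\Lambda)/a\big).$$
It follows that $\sum_t|Z_t-Z_{t+1}|\le2\zeta$.

Let $M_t=d_1+\dots+d_t$. Summation by parts, the Cauchy-Schwarz inequality and Doob's $L^2$ inequality give
$$V=\mathbb E\sum_td_tZ_t=\mathbb E\sum_tM_t(Z_t-Z_{t+1})\le2\,\mathbb E\Big[\zeta\sup_t|M_t|\Big]\le4\sqrt{V\,\mathbb E\zeta^2}.$$
Thus $V\le16\,\mathbb E\zeta^2$.

Since $a\ge y$, we have $\zeta\le B$ and $\zeta\le2|\xi|$. Using $\log\cosh(\xi/2)\ge\frac19\min\{\xi^2,|\xi|\}$, we obtain
$$\zeta^2\le(4+2B)\min\{\xi^2,|\xi|\}\le9(4+2B)\log\cosh(\xi/2).$$
By (9), $\mu V/8\le(72+36B)\mathcal J$. Substituting in (10) gives $\mathcal K\le(75+36B)\mathcal J$. ∎

## References

[1] A. Roy, S. Shakkottai and R. Srikant, "Adaptive KL-UCB based bandit algorithms for Markovian and i.i.d. settings," arXiv:2009.06606.

[2] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," *Adv. Appl. Math.*, 1985.

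[3] V. Anantharam, P. Varaiya and J. Walrand, "Asymptotically efficient allocation rules for the multiarmed bandit problem with multiple plays, Part II: Markovian rewards," *IEEE Trans. Autom. Control*, 1987.

[4] V. Moulos, "Finite-time analysis of round-robin Kullback-Leibler upper confidence bounds for optimal adaptive allocation with multiple plays and Markovian rewards," *NeurIPS*, 2020.

[5] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," *SIAM J. Control Optim.*, 1997.

[6] C. Tekin and M. Liu, "Online learning of rested and restless bandits," *IEEE Trans. Inf. Theory*, 2012.

[7] J. Honda and A. Takemura, "Non-asymptotic analysis of a new bandit algorithm for semi-bounded rewards," *JMLR*, 2015.

[8] A. Garivier, H. Hadiji, P. Ménard and G. Stoltz, "KL-UCB-Switch: Optimal regret bounds for stochastic bandits from both a distribution-dependent and a distribution-free viewpoints," *JMLR*, 2022.

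[9] A. Sethi, K. S. Sagar, S. Agrawal, D. Basu and P. N. Karthik, "Asymptotically optimal sequential testing with Markovian data," arXiv:2602.17587.

[10] T. Hira, V. Boone, U. Ayesta and I. M. Verloop, "Learning in Markovian bandits with non-observable states and constrained decision epochs," arXiv:2606.27448.

[11] A. Wagenmaker and D. J. Foster, "Instance-optimality in interactive decision making: Toward a non-asymptotic theory," *COLT*, 2023.

[12] S. Agrawal, S. Juneja and W. M. Koolen, "Regret minimization in heavy-tailed bandits," *COLT*, 2021.

[13] I. Waudby-Smith and A. Ramdas, "Estimating means of bounded random variables by betting," *J. R. Stat. Soc. B*, 2024.

[14] D. J. Foster, A. Krishnamurthy, D. Simchi-Levi and Y. Xu, "Offline reinforcement learning: Fundamental barriers for value function approximation," *COLT*, 2022.

[15] D. Cheikhi and D. Russo, "On the statistical benefits of temporal difference learning," *ICML*, 2023.

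[16] P. W. Glynn and D. Ormoneit, "Hoeffding's inequality for uniformly ergodic Markov chains," *Statist. Probab. Lett.*, 2002.

[17] T. Lattimore and C. Szepesvári, *Bandit Algorithms*. Cambridge University Press, 2020.
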